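\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newcommand{\eqd}{\stackrel{\mathcal{D}}{=}}
\newcommand{\tod}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Av}{\mathcal{A}}
\newcommand{\Tu}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\begin{center}
\LARGE{\bf Sharp coupling exponents for the ratio of the random sum of squares to the square of the random sum}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.6cm}

\textbf{Abstract:} Take independent copies $X_1,X_2,\ldots$ of a positive random variable, and an independent counting process for which $N(t)/t$ has a positive limit in distribution. Ladoucette and Teugels found the limit laws of
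\[
T_{N(t)}:=\frac{X_1^2+\cdots+X_{N(t)}^2}{(X_1+\cdots+X_{N(t)})^2}
\]
when $X_1$ is of Pareto-type with index $\alpha<4$ or has a finite fourth moment.

In the first situation we show, with no further assumption, that the normalized ratio can be coupled with its limit so that the two differ by $o_p(t^{-\kappa})$. Here $\kappa$ is any number below $3/\alpha$ if $\alpha\le2$, and below $1/2+2/\alpha$ if $2<\alpha<4$. If the fourth moment is finite and $X_1$ takes at least three values, the critical exponent is $1$, except in an explicit lattice case where it is $1/2$. Examples with non-random sample size show that none of these exponents can be raised. The same accuracy is obtained for the sample coefficient of variation.

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent positive random variables with common distribution function $F$ and moments $\mu_k:=\E X_1^k\le\infty$. Put
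\[
S_n:=\sum_{i=1}^nX_i,\qquad Q_n:=\sum_{i=1}^nX_i^2,\qquad T_n:=\frac{Q_n}{S_n^2},\qquad T_0:=0 .
\]
The sample size is given by a counting process $\{N(t);\,t\ge0\}$. We always assume that this process is independent of the $X_i$ and \textit{$\mathcal D$-averages in time}, which means that $N(t)/t\tod\Lambda$ with $0<\Lambda<\infty$ almost surely. We call $F$ of \textit{Pareto-type} with index $\alpha>0$ if $1-F$ is regularly varying with index $-\alpha$.

Ladoucette and Teugels~\cite{LT} proved that $T_{N(t)}$, suitably normalized, converges in distribution if $F$ is of Pareto-type with $\alpha<4$ or if $\mu_4<\infty$. Non-random sample sizes are treated by Albrecher, Ladoucette and Teugels~\cite{ALT} and by Omey~\cite{Om}, who includes the boundary cases $\alpha=2$ and $\alpha=4$. Bentkus et al.~\cite{BJSZ} study the equivalent non-central $t$-statistic, and Matsui et al.~\cite{MMW} consider dependent data. For centered self-normalized sums, Beckedorf and Rohde~\cite{BR} obtain convergence in total variation under moment and smoothness conditions. That mode of convergence is impossible under a tail condition alone, since $T_n$ may be discrete.

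We ask how fine an approximation the tail condition does give. Write
\[
\xi_t\eqd\xi+o_p(\varepsilon_t)
\]
if there are pairs $(\xi_t',\xi_t'')$ with $\xi_t'\eqd\xi_t$ and $\xi_t''\eqd\xi$ such that $(\xi_t'-\xi_t'')/\varepsilon_t\to0$ in probability. The notation with $O_p$ is analogous. Convergence in distribution is the case $\varepsilon_t=1$. If $\xi$ has a density, the relation implies that
\[
\sup\big\{|\mathbb P[\xi_t\in B]-\mathbb P[\xi\in B]|:\ B\text{ a union of at most }1/\varepsilon_t\text{ intervals}\big\}\longrightarrow0,
\]
because the points within $o(\varepsilon_t)$ of the boundary of $B$ have Lebesgue measure $o(1)$. It is thus a local limit theorem. No rate is claimed for the probability that the coupling fails.

We show that the limit theorems for $T_{N(t)}$ hold with $\varepsilon_t=t^{-\kappa}$ for every $\kappa$ below the critical exponent in the following table. There $W:=X_1^2-2(\mu_2/\mu_1)X_1$, and in the last two rows $X_1$ takes at least three values.
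\begin{center}
\begin{tabular}{l|c}
assumption on $F$ & critical exponent\\ \hline
Pareto-type, $0<\alpha\le2$ & $3/\alpha$\\
Pareto-type, $2<\alpha\le4$, $\mu_4=\infty$ & $1/2+2/\alpha$\\
$\mu_4<\infty$, $W$ non-lattice & $1$\\
$\mu_4<\infty$, $W$ lattice & $1/2$
\end{tabular}
\end{center}
In each row there are laws $F$ for which no larger exponent works when $N(t)=\lfloor t\rfloor$. No smoothness or second-order condition is imposed on $F$, and the convergence in probability of $N(t)/t$ required in Theorem~5 of~\cite{LT} is not needed.

These exponents lie beyond what local limit theorems for sums give (Stone~\cite{St}, Doney~\cite{Do}). For instance, let $\alpha<1$ and let $X_1$ be integer-valued. Up to slowly varying factors, a unit change of $Q_n$ moves $T_n$ by $n^{-2/\alpha}$, whereas $(S_n,Q_n)$ has $n^{3/\alpha}$ typical values. To reach the exponent $3/\alpha$, one must show that the nonlinear map $(S,Q)\mapsto Q/S^2$ spreads these values almost as evenly as their number allows. For general $F$ this has to be done without any arithmetic information.

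The main tool is a counting result for approximate groups, Proposition~\ref{prop}. Its proof borrows the $L^2$ duality of Mattila~\cite{Ma}, the alternation of duality and monotonicity devised by Huang~\cite{Hu} for rational points near hypersurfaces, and the linearization over blocks of scales of Keleti and Shmerkin~\cite{KS}. Exceptional directions are discarded in $L^1$, as in~\cite{KS} and Guth et al.~\cite{GIOW}. The additive structure of the level sets of a characteristic function goes back to Hal\'asz~\cite{Ha}. The proposition is a relative of the recently proved Falconer distance conjecture~\cite{OA}, whose proof, as presented in~\cite{ILLLR}, also shortens an interval of scales. That theorem is not used here.

Section~\ref{prel} collects the tools and Section~\ref{main} contains the main results. Section~\ref{appl} treats the sample coefficient of variation, and Section~\ref{ccl} concludes.

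\section{Preliminaries}\label{prel}

The letter $C$ denotes large constants that may change from line to line. We write $|E|$ for Lebesgue measure and $B(z,r)$ for a closed disc, with $B_r:=B(0,r)$. The total variation norm is $\|\cdot\|$, and $f_\#g$ is the image under $f$ of the measure with density $g$. For regular variation we refer to Bingham et al.~\cite{BGT}.

\subsection{Normalizations and Couplings}

From now on, either $F$ is of Pareto-type with index $\alpha\in(0,4]$ and $\mu_4=\infty$, or $\mu_4<\infty$ and the support of $F$ has at least three points. In the second situation we set $\alpha:=4$. Every Pareto-type law falls under one of the two.

Let $\mu_k(x):=\E[X_1^k;X_1\le x]$ and, for $\alpha<4$, choose $a_t$ with $t(1-F(a_t))\to1$. The fluctuations of the two sums have the following orders $s_t$ and $q_t$:
\begin{itemize}
\item $s_t:=a_t$ if $\alpha<2$; \ $s_t^2\sim t\mu_2(s_t)$ if $\alpha=2$; \ $s_t:=\sqrt t$ if $\alpha>2$;
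\item $q_t:=a_t^2$ if $\alpha<4$; \ $q_t^2\sim t\mu_4(\sqrt{q_t})$ if $\alpha=4$ and $\mu_4=\infty$; \ $q_t:=\sqrt t$ if $\mu_4<\infty$.
\end{itemize}
The sums themselves have the orders
\[
\bar s_t:=\begin{cases}a_t,&\alpha<1,\\ t\mu_1(a_t),&\alpha=1,\\ t\mu_1,&\alpha>1,\end{cases}
\qquad
\bar q_t:=\begin{cases}a_t^2,&\alpha<2,\\ t\mu_2(a_t),&\alpha=2,\\ t\mu_2,&\alpha>2.\end{cases}
\]
All four functions are regularly varying. The index of $s_tq_t$ is $3/\alpha$ for $\alpha\le2$ and $1/2+2/\alpha$ for $\alpha\ge2$. Put $L_1:=\bar s_n/s_n$ and $L_2:=\bar q_n/q_n$. Then $L_1=1$ for $\alpha<1$ and $L_1\to\infty$ otherwise, while $L_2=1$ for $\alpha<2$ and $L_2\to\infty$ otherwise. Moreover $L_2\le C\sqrt n$, $n\le C\bar s_n$ and $\bar s_n\le C\bar q_n$.

We use the following known fact (Omey~\cite{Om}, Theorem~3 and the remarks after it, up to a change of location and scale):
\begin{equation}\label{joint}
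(V_n,U_n):=\Big(\frac{S_n-\bar s_n\one_{\{\alpha\ge1\}}}{s_n},\ \frac{Q_n-\bar q_n\one_{\{\alpha\ge2\}}}{q_n}\Big)\tod(V,U).
\end{equation}
The limit is infinitely divisible, and $V$ and $U$ are stable with exponents $\min(\alpha,2)$ and $\alpha/2$. For $\alpha<2$ its L\'evy measure is the image of $\alpha x^{-\alpha-1}dx$ on $(0,\infty)$ under $x\mapsto(x,x^2)$; here $U>0$, and $V>0$ if $\alpha<1$. For $\alpha\ge2$ and $\mu_4=\infty$ the coordinates are independent. For $\mu_4<\infty$ the limit is normal with the covariance matrix of $(X_1,X_1^2)$, which is nonsingular. In every case the characteristic function of $(V,U)$ has modulus in $(0,1)$ away from the origin.

The normalized ratio and its limit are
\[
Y_n:=\frac{\bar s_n^2}{q_n}\,T_n-L_2\one_{\{\alpha\ge2\}},\qquad
Y:=\begin{cases}U/V^2,&\alpha<1,\\ U,&\alpha\ge1,\ \mu_4=\infty,\\ U-2(\mu_2/\mu_1)V,&\mu_4<\infty.\end{cases}
\]
We take $Y$ independent of $\Lambda$. Note that $Y_n=\Psi_n(V_n,U_n)$, where $\Psi_n(v,u)$ equals
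\begin{equation}\label{Psi}
\frac u{v^2}\quad(\alpha<1),\qquad \frac u{(1+v/L_1)^2}\quad(1\le\alpha<2),\qquad \frac{L_2+u}{(1+v/L_1)^2}-L_2\quad(\alpha\ge2).
\end{equation}

If $\xi_t\to\xi$ in total variation, then on an enlarged probability space $\xi_t$ equals a copy of $\xi$ with probability tending to one. Such a replacement therefore costs nothing in accuracy. This gives the first lemma.

\begin{lemma}\label{transfer}
Suppose that $\xi$ has a density and that $\xi_n\eqd\xi+o_p(\delta_n)$ with $\delta_n$ bounded.
\begin{itemize}
\item[$(a)$] Let $\phi_n\to\phi$ locally in $C^1$ on an open interval carrying $\xi$, with $\phi'>0$. Then $\phi_n(\xi_n)\eqd\phi(\xi)+o_p(\delta_n)$.
\item[$(b)$] Let $(\xi_n)$ be independent of the counting process, let $b_t$ be regularly varying with index $\gamma$, and let $\delta_{N(t)}=O_p(\varepsilon_t)$. Then $(b_{N(t)}/b_t)\,\xi_{N(t)}\eqd\Lambda^\gamma\xi+o_p(\varepsilon_t)$, with $\xi$ independent of $\Lambda$.
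\end{itemize}
\end{lemma}

\begin{proof}
Let $(\xi_n',\xi_n'')$ be the given couplings.

$(a)$ The mean value theorem gives $\phi_n(\xi_n')-\phi_n(\xi_n'')=o_p(\delta_n)$. Also $\phi_n(\xi)\to\phi(\xi)$ in total variation. For a continuous, compactly supported density this follows by a change of variables, and in general by approximation in $L^1$.

$(b)$ Take the couplings independent of the counting process. Conditioning on $N(t)$ shows that $\xi'_{N(t)}-\xi''_{N(t)}=o_p(\varepsilon_t)$ and that $\xi''_{N(t)}$ is a copy of $\xi$ independent of $N(t)$. By the uniform convergence theorem, $b_{N(t)}/b_t\tod\Lambda^\gamma$. Dilations act continuously on $L^1$, so Skorokhod's representation and dominated convergence show that $(b_{N(t)}/b_t)\xi''_{N(t)}\to\Lambda^\gamma\xi$ in total variation.
\end{proof}

\subsection{The Characteristic Function}

For $z=(x,y)$ and $\zeta=(\xi,\eta)$ we use the pairing and the Fourier transform
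\[
\langle z,\zeta\rangle:=2x\xi-y\eta,\qquad \hat g(\zeta):=\int e^{i\langle z,\zeta\rangle}g(z)\,dz .
\]
Let $\nu_n$ be the law of $Z_n:=(S_n/\bar s_n,\,Q_n/\bar q_n)$. By~\eqref{joint}, these laws are tight in the open positive quadrant. Put
\[
\psi(\lambda):=1-\big|\E e^{i\langle(X_1,X_1^2),\lambda\rangle}\big|^2=2\,\E\sin^2\big(\tfrac12\langle(X_1-X_2,X_1^2-X_2^2),\lambda\rangle\big)
\]
and $\psi_n(\zeta):=n\psi(\xi/\bar s_n,\eta/\bar q_n)$. Then $|\hat\nu_n|\le e^{-\psi_n/2}$, and $\sqrt{\psi_n}$ is even and subadditive.

\begin{lemma}\label{bump}
There is $\epsilon_0>0$ such that the following holds for large $n$. Tile the plane by closed rectangles of size $\epsilon_0\bar s_n\times\epsilon_0\bar q_n$, one of them centered at the origin. Each tile $P$ contains a point $(\xi_P,\eta_P)$, which is the origin for the central tile, such that
\[
\psi_n(\zeta)\ge C^{-1}\Big|\Big(\frac{\xi-\xi_P}{L_1},\frac{\eta-\eta_P}{L_2}\Big)\Big|^{1/C}-1,\qquad\zeta\in P .
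\]
Moreover $\psi_n\le C$ on $B_1$.
\end{lemma}

\begin{proof}
Let $D_m:=\mathrm{diag}(s_m,q_m)$. By~\eqref{joint}, $m\psi(D_m^{-1}\,\cdot\,)$ converges locally uniformly to a continuous function that is positive away from the origin. This proves the last claim. It also gives $m_0$ such that $m\psi(\lambda)\ge1/C$ whenever $m\ge m_0$ and $1\le|D_m\lambda|\le2$.

Let $|\lambda|\le2\epsilon_0$ and $|D_n\lambda|\ge1$, and let $m\le n$ be the first index with $|D_m\lambda|\ge1$. If $\epsilon_0$ is small, then $m$ is large, so $m\ge m_0$ and $|D_m\lambda|\le2$. Potter's bounds give $|D_n\lambda|\le C(n/m)^C$. Hence $n\psi(\lambda)\ge C^{-1}|D_n\lambda|^{1/C}-1$ for all $|\lambda|\le2\epsilon_0$.

Now let $\zeta_P$ minimize $\psi_n$ on $P$. Subadditivity gives $4\psi_n(\zeta)\ge\psi_n(\zeta-\zeta_P)$ on $P$, and the preceding bound applies to the right-hand side.
\end{proof}

\subsection{Averages over Parabolas}

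Let $f(x,y):=x^2/y$, so that
\begin{equation}\label{Yf}
Y_n=L_2\big(1/f(Z_n)-\one_{\{\alpha\ge2\}}\big).
\end{equation}
We use the coordinates $z=r(c,c^2)$, in which $r=f(z)$, $c=y/x$ and $dz=|r|c^2\,dr\,dc$. The level curve of $f$ through $z$ has slope $2c$. Put
\[
\Av_\chi g(r):=\int g(rc,rc^2)\chi(c)\,dc .
\]
Then $f_\#(\chi(c)g)$ has the density $|r|\Av_{c^2\chi}g(r)$.

Fix $b\ge2$, and let $J:=[1/b,b]$ and $J':=[1/(2b),2b]$. Constants may depend on $b$. On the cone $\{c\in J'\}$ both partial derivatives of $f$ have modulus $\asymp1$. In particular, the horizontal sections of a strip $\{|f-a|\le1\}$ in this cone have length at most $C$.

For a finite measure $m$ on the line, partitioning into intervals of length $\delta$ and using the Cauchy--Schwarz inequality gives, uniformly in $a$,
\begin{equation}\label{CS}
(m\otimes m)\{|x-x'-a|\le\delta\}\le C\,(m\otimes m)\{|x-x'|\le\delta\}\asymp\frac1\delta\int m([x-\delta,x+\delta])^2dx .
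\end{equation}

\begin{lemma}\label{phase}
Let $I\subset(0,\infty)$ be a compact interval and $\rho\ge1$. Let $\chi$ be smooth, supported within $1/(4b)$ of $J$, and such that $|\chi^{(k)}|\le C_k\rho^{k/2}$ for all $k\ge0$. Let $\hat g$ be integrable and supported in $\{\rho/4\le|\zeta|\le\rho\}$. Then for every $D\ge1$,
\[
\int_I|\Av_\chi g|^2dr\le\frac{C}{\rho}\iint_{|f(\zeta)-f(\zeta')|\le1}|w\hat g|(\zeta)\,|w\hat g|(\zeta')\,d\zeta\,d\zeta'+C\rho^{-D}\|\hat g\|_1^2 ,
\]
where $w(\zeta):=\big(1+\sqrt\rho\,\dist(\xi/\eta,\supp\chi)\big)^{-D}\one_{\{\xi/\eta\in J'\}}$ and $C$ depends only on $D$, $I$, $b$ and the $C_k$.
\end{lemma}

\begin{proof}
By Fourier inversion, $\Av_\chi g(r)$ is a constant multiple of $\int\hat g(\zeta)k(r,\zeta)\,d\zeta$, where
\[
k(r,\zeta):=\int e^{-ir(2c\xi-c^2\eta)}\chi(c)\,dc .
\]
If $\xi/\eta\notin J'$, then $|\xi-c\eta|\ge\rho/C$ on $\supp\chi$, and repeated integration by parts gives $k=O(\rho^{-D})$. Otherwise $|\eta|\asymp\rho$, and completing the square gives
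\[
k(r,\zeta)=\rho^{-1/2}e^{-irf(\zeta)}a(r,\zeta),\qquad a(r,\zeta):=\int e^{ir(\eta/\rho)y^2}\chi\big(\xi/\eta+y/\sqrt\rho\big)\,dy .
\]
The last amplitude has bounded derivatives in $y$ and vanishes for $|y|<\sqrt\rho\,\dist(\xi/\eta,\supp\chi)$. A derivative in $r$ costs a factor $y^2$, and each integration by parts away from $y=0$ gains a factor $1/|y|$. Hence $|\partial_r^la|\le Cw(\zeta)$ for $l\le2$ and $r$ near $I$.

Insert a smooth cutoff in $r$, expand the square and integrate by parts twice in $r$. This yields the stated bound with the kernel $(1+|f(\zeta)-f(\zeta')|)^{-2}$ in place of the restriction $|f(\zeta)-f(\zeta')|\le1$. Now apply~\eqref{CS}.
\end{proof}

We fix two kernels. The first is a real Schwartz function $\varphi$ with $\one_{B_{1/2}}\le\hat\varphi\le\one_{B_1}$. The second is a probability density $\Phi\asymp(1+|z|)^{-3}$ with $\supp\hat\Phi\subset B_1$. It is obtained by convolving $(1+|z|)^{-3}$ with a nonnegative Schwartz function whose transform is supported in $B_1$. Write $\varphi_\rho(z):=\rho^2\varphi(\rho z)$, and likewise $\Phi_\rho$. Then $|\varphi_\rho|\le C\Phi_\rho$, and $\Phi_{\rho'}*\Phi_\rho\le C\Phi_\rho$ for $\rho'\ge\rho$.

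\subsection{A Counting Result for Approximate Groups}

Given $K\ge1$ and $\Omega\subset J$, define for integers $j\ge1$, numbers $\delta,\rho>0$ and functions $m\ge0$
\begin{align*}
\Gamma_j(\delta,\rho)&:=\big\{r(c,c^2):\ K^{-j}\rho\le|r|\le K^j\rho,\ c\in J',\ \dist(c,\Omega)\le K^j\sqrt{\delta/\rho}\big\},\\
\En_j(m;\delta,\rho)&:=\frac1{\delta\rho}\iint_{z,z'\in\Gamma_j(\delta,\rho),\ |f(z)-f(z')|\le\delta}m(z)\,m(z')\,dz\,dz' .
\end{align*}

\begin{prop}\label{prop}
For every $\theta>0$ there are $\tau>0$ and $R_0$ with the following property. Let $R\ge R_0$ and $K:=R^\tau$. Let $A=-A\supset B_1$ be a compact set such that $A+A$ is covered by $K$ translates of $A$. Assume that $H(r):=\max_z|A\cap B(z,r)|$ satisfies
\[
H(r)\le Kr\quad(1\le r\le R),\qquad H(r)\le R^{-\theta}r\quad(\sqrt R\le r\le R).
\]
Then there is a set $\Omega\subset J$, invariant under $c\mapsto1/c$, with $|J\setminus\Omega|\le1/K$ and $\En_1(\one_A;1,R)\le R^{-\theta/2}$.
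\end{prop}

\begin{proof}
The number $\tau$ is chosen at the end. Throughout, $j'$ denotes an integer that depends on $j$ but not on $\tau$, and that may change from line to line. We write $x\lessapprox y$ for $x\le K^{j'}y$. Constants in $O(\tau)$ do not depend on $\tau$ either. All estimates hold for $R$ large in terms of $j$ and $\tau$, so constants and powers of $\log R$ are absorbed by $K$.

By~\eqref{CS}, changing $\delta$ or $\rho$ by a factor between $K^{-j}$ and $K^j$ turns $\En_j$ into a quantity $\lessapprox\En_{j'}$. Let $\mathcal C_j$ be the class of compact sets covered by $K^j$ translates of $A$. Put
\[
h(x):=\log_R\big(H(R^x)/R^x\big),\qquad M(u,v):=\max_{[u,v]}h\qquad(0\le u\le v\le1).
\]
The function $h$ is continuous, $h(0)\ge0$, $h\ge-1$ and $|h(x)-h(y)|\le|x-y|+\tau$.

\medskip
\emph{Step 1: choice of $\Omega$.} Let $\delta=R^u\le\Delta=R^v\le R$ be powers of two, and let $\Tu(\sigma)$ be the centered $\delta\times\Delta$ rectangle whose long side has slope $\sigma$. Over a bounded range of slopes,
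\[
\int|(A+A)\cap\Tu(\sigma)|\,d\sigma\le C\int_{(A+A)\cap B_\Delta}\min(1,\delta/|z|)\,dz\le CK(\log R)\,\delta R^{M(u,v)} .
\]
Let $\Omega$ consist of those $c\in J$ for which $|(A+A)\cap\Tu(\sigma)|\le K^3\delta R^{M(u,v)}$ for all such $\delta,\Delta$ and all $\sigma\in\{c,1/c,2c,2/c\}$. Markov's inequality gives $|J\setminus\Omega|\le1/K$.

By taking differences, a translate of $A$ meets a translate of $\frac12\Tu(\sigma)$ in measure at most $|(A+A)\cap\Tu(\sigma)|$. Hence, for all $0\le u\le v\le1$,
\begin{equation}\label{good}
|E\cap\Tu|\lessapprox R^{u+M(u,v)}
\end{equation}
whenever $E\in\mathcal C_j$ and $\Tu$ is any $R^u\times R^v$ rectangle of slope $1/c$ or $2c$ with $c\in\Omega$.

\medskip
\emph{Step 2: duality.} We claim that for integrable $m\ge0$ and $1\le\rho/\delta\le R$,
\begin{equation}\label{dual}
\En_j(m;\delta,\rho)\lessapprox\rho^2\Big(\int_{|\zeta|\le K^{j'}/\rho}|\hat m|\Big)^2+\sup_{1/\rho\le r\le1/\delta}\En_{j'}(|\hat m|;1/\rho,r)+\frac{\|m\|_1^2}{R^4\rho^2}.
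\end{equation}
All four terms scale alike under dilations. Cut $\Gamma_j$ into $O(\log R)$ pieces according to the sign and the dyadic size of $f$. Using~\eqref{CS} and increasing $j$, we may then assume that $\rho=1$ and keep only the part of $\Gamma_j$ where $1\le f\le2$. If $1/\delta\le K^{2j+4}$, the first term suffices, because $\int_{B_C}m\le C\|m*\Phi\|_\infty\le C\int_{B_1}|\hat m|$.

Otherwise let $\Omega_k$ be the $2K^jk^{-1/2}$-neighborhood of $\Omega$, and put
\[
G(k):=\big\|\Av_{\one_{\Omega_k}}(m*\Phi_k)\big\|_{L^2[1/2,3]}.
\]
For $k=1/\delta$, the function inside the norm is at least $(C\delta)^{-1}\int_{\Gamma_j\cap\{|f-r|\le\delta\}}m$ at the point $r$. By~\eqref{CS} it is therefore enough to bound $G(1/\delta)^2$.

Let $K^{2j+4}\le k\le1/\delta$ and $k':=k/K$. Choose a smooth $\chi$ with $\one_{\Omega_k}\le\chi\le\one_{\Omega_{k'}}$ and $|\chi^{(l)}|\le C_l(k')^{l/2}$. Decompose $g:=m*\Phi_k\ge0$ as
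\[
g=g*\varphi_{k'}+\sum_rg*(\varphi_r-\varphi_{r/2}),
\]
where $r$ runs through $2k',4k',\ldots$ up to $4k$. Since $|g*\varphi_{k'}|\le Cm*\Phi_{k'}$, we get
\[
G(k)\le CG(k')+\sum_r\big\|\Av_\chi\big(g*(\varphi_r-\varphi_{r/2})\big)\big\|_{L^2[1/2,3]} .
\]
Apply Lemma~\ref{phase} with $D$ large in terms of $\tau$. As $\Omega$ is invariant under inversion, the weight $w$ is at most $K^{-D}$ on the part of the annulus outside $\Gamma_{j'}(1,r)$. So the square of each summand is at most $C\En_{j'}(|\hat m|;1,r)+R^{-4}\|m\|_1^2$.

After a number of iterations bounded in terms of $j$ and $\tau$, we reach $k<K^{2j+4}$. There $G(k)\le C\int_{B_k}|\hat m|$. The accumulated constant is at most $K$, and~\eqref{dual} follows.

\medskip
\emph{Step 3: linearization.} Let $\delta\le\Delta\le\sqrt{\delta\rho}$ and $\rho/\delta\ge K^{2j+4}$. Suppose that $m,m'\ge0$ and $\Theta>0$ satisfy
\begin{equation}\label{hyp}
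\int_{B(z,\Delta)}m\lessapprox\int_{B(z,3\Delta)}m',\qquad\int_{\Tu\cap B(z,\Delta)}m\lessapprox\Theta\,\frac\delta\Delta\int_{B(z,3\Delta)}m'
\end{equation}
for all $z$ and all $\delta\times\Delta$ rectangles $\Tu$ of slope $2c$ with $c\in\Omega$. We claim that
\begin{equation}\label{lin}
\En_j(m;\delta,\rho)\lessapprox\Theta\,\En_{j'}(m';\Delta,\rho).
\end{equation}
Cover $\Gamma_j(\delta,\rho)$ by discs $B(z_i,\Delta)$ with $\Delta$-separated centers in that set. The tripled discs have bounded overlap and lie in $\Gamma_{j'}(\Delta,\rho)$. On them $|\nabla f|\asymp1$ and $|\nabla^2f|\lessapprox1/\rho$. Since $\Delta^2/\rho\le\delta$ and $\sqrt{\delta/\rho}\le\delta/\Delta$, each set $B(z_i,\Delta)\cap\{|f-a|\le\delta\}$ is covered by $K^{j'}$ of the rectangles in~\eqref{hyp}. The double integral defining $\En_j(m;\delta,\rho)$ is thus
\[
\lessapprox\Theta\,\frac\delta\Delta\sum_{|f(z_i)-f(z_l)|\le C\Delta}\ \int_{B(z_i,3\Delta)}m'\int_{B(z_l,3\Delta)}m' ,
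\]
and~\eqref{lin} follows from~\eqref{CS}.

\medskip
\emph{Step 4: three inequalities.} Define
\[
e_j(u,v):=\max\Big\{2h(v),\ \sup_{E\in\mathcal C_j}\log_R\En_j(\one_E;R^u,R^v)\Big\},\qquad
\bar e_j(u,v):=\sup_{u\le u'\le v'\le v}e_j(u',v').
\]
We show that, up to an additive error $O(\tau)$,
\begin{align}
e_j(u,v)&\le2h(v)+v-u,\label{T}\\
e_j(u,v)&\le M(u,p)-h(p)+e_{j'}(p,v)&&\big(u\le p\le\tfrac{u+v}2\big),\label{L}\\
e_j(u,v)&\le\max\big\{\bar e_{j'}(2p-v,v),\ M(p,v)-h(p)+\bar e_{j'}(u,p)\big\}&&\big(\tfrac{u+v}2\le p\le v\big).\label{R}
\end{align}
Let $\delta:=R^u$, $\rho:=R^v$ and $\Delta:=R^p$. Let $E\in\mathcal C_j$, where we may assume that $E\subset B_{CK^j\rho}$. Then $|E|\lessapprox H(\rho)$, which proves~\eqref{T}. For each $r$, choose a compact set $A_r\subset B_r$ of measure $H(r)$ that lies in a translate of $A$.

If $v-u\le(2j+4)\tau$, then~\eqref{L} follows from~\eqref{T}. Otherwise apply Step~3 to $m=\one_E$ and $m'=\one_{E+A_\Delta}$. Whenever $E$ meets $B(z,\Delta)$, we have $\int_{B(z,3\Delta)}m'\ge H(\Delta)$. So~\eqref{good} gives~\eqref{hyp} with $\Theta=R^{M(u,p)-h(p)}$. Since $E+A_\Delta\in\mathcal C_{j+1}$, this proves~\eqref{L}.

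For~\eqref{R}, let $\sigma_r$ be the density of the difference of two independent uniform points of $A_r$. Then $0\le\hat\sigma_r\le1$, $\supp\sigma_r\subset B_{2r}$ and $H(r)\sigma_r\le\one_{A+A}$. Put $E':=E+\supp\sigma_\rho+\supp\sigma_\Delta$, so that $|E'|\lessapprox H(\rho)$. The function $\one_{E'}*\sigma_\rho*\sigma_\Delta$ dominates $\one_E$, and the modulus of its transform is $\lessapprox m_1:=H(\rho)\hat\sigma_\rho\hat\sigma_\Delta$. By~\eqref{dual},
\begin{equation}\label{there}
\En_j(\one_E;\delta,\rho)\lessapprox R^{2h(v)}+\sup_{u\le x\le v}\En_{j'}(m_1;R^{-v},R^{-x}).
\end{equation}
To return to $A$ we use~\eqref{dual} again. If $m_2\ge0$ and $|\hat m_2|\le C\one_{A+A}$, it gives
\begin{equation}\label{back}
\log_R\En_j(m_2;R^{-y},R^{-x})\le\bar e_{j'}(x,y)+O(\tau)\qquad(0\le x\le y\le1),
\end{equation}
because its first and third terms are $\lessapprox R^{2h(x)}$.

Fix $x$ in~\eqref{there}. If $x\ge2p-v$, or if $v-x=O(\tau)$, apply~\eqref{back} to $m_2:=H(\rho)\hat\sigma_\rho\ge m_1$ with $y=v$. Together with~\eqref{T} in the second case, this gives the first term in~\eqref{R}.

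For the remaining $x$ we have $R^{-p}\le\sqrt{R^{-v}R^{-x}}$, so Step~3 is available for the three scales $R^{-v}\le R^{-p}\le R^{-x}$. Put $m_2:=H(\Delta)\,\hat\sigma_\Delta*\Phi_\Delta$. Then $|\hat m_2|\le C\one_{A+A}$, and $m_2$ is constant up to a factor $C$ on discs of radius $3/\Delta$. From $\hat\sigma_\Delta=\hat\sigma_\Delta*\varphi_{4\Delta}$ we get $H(\Delta)\hat\sigma_\Delta\le Cm_2$.

Let $\Tu$ be a disc or a rectangle. Majorize $\one_\Tu$ by a multiple of an affine image of $\Phi$. Parseval's formula then gives
\[
H(\rho)\int_\Tu\hat\sigma_\rho\le C|\Tu|\,|(A+A)\cap\Tu^*|,\qquad \Tu^*:=\{\zeta:\ |\langle z,\zeta\rangle|\le C\text{ for all }z\in\Tu-\Tu\}.
\]
For a disc of radius $1/\Delta$, the right-hand side is $\lessapprox H(\Delta)/\Delta^2$. For a $\rho^{-1}\times\Delta^{-1}$ rectangle of slope $2c$ with $c\in\Omega$, the set $\Tu^*$ lies in a $C\Delta\times C\rho$ rectangle of slope $1/c$, since $\langle(1,2c),(c,1)\rangle=0$. By~\eqref{good}, the right-hand side is then $\lessapprox R^{M(p,v)}/\rho$. Therefore
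\[
\int_{B(z,1/\Delta)}m_1\lessapprox\frac{m_2(z)}{\Delta^2},\qquad
\int_{\Tu\cap B(z,1/\Delta)}m_1\lessapprox R^{M(p,v)-h(p)}\,\frac\Delta\rho\,\frac{m_2(z)}{\Delta^2}.
\]
This is~\eqref{hyp} for $m_1$ and $m_2$ with $\Theta=R^{M(p,v)-h(p)}$. Now~\eqref{lin}, followed by~\eqref{back} with $y=p$, gives the second term in~\eqref{R}.

\medskip
\emph{Step 5: iteration.} Call $\beta\in(0,1]$ \emph{admissible} if, for every $j$,
\begin{equation}\label{adm}
e_j(u,v)\le2M(u,v)+\beta(v-u)+O(\tau)\qquad(0\le u\le v\le1),
\end{equation}
with a constant depending only on $j$ and $\beta$. By~\eqref{T}, $\beta=1$ is admissible. We prove that if $\beta$ is admissible, then so is $\beta(1-\beta/10)$. Indices $j$ and errors $O(\tau)$ are omitted.

Fix $[u,v]$ and write $M:=M(u,v)$. Suppose that $[u',v']\subset[u,v]$, that $u'\le p_0\le(u'+v')/2$, and that $h\le y$ on $[p_0,v']$ for some $y\le M$. Then
\begin{equation}\label{star}
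e(u',v')\le M+y+\beta(v'-u'),\qquad\text{and}\qquad e(u',v')\le M+y+\beta(v'-p_0)\quad\text{if }h(p_0)=y .
\end{equation}
The second bound follows from~\eqref{L} with $p=p_0$ and~\eqref{adm}. For the first, take the smallest $p\in[u',p_0]$ with $h\le y$ on $[p,v']$. Either $h(p)=y$ and the second bound applies, or $p=u'$ and~\eqref{adm} applies.

Let $\ell:=v-u$, $d:=\beta\ell/10$ and $\bar u:=(u+v)/2$. Let $y:=M(u+d,v-d)$ be attained at $x$, so that $M-d\le y\le M$. We must show that $e(u,v)\le2M+\beta(\ell-d)$.

If $|x-\bar u|\le d$, then~\eqref{L} with $p=\bar u$ gives $e(u,v)\le2d+2M+\beta\ell/2$, which suffices.

If $x>\bar u+d$, put $p:=x$. If $x<\bar u-d$, let $p$ be the largest point of $[v-d,v]$ with $h\le y$ on $[v-d,p]$. In both cases $p\ge\bar u+d$, $h\le y$ on $[u+d,p]$, and $M(p,v)-h(p)\le M-y$. Apply~\eqref{R}. Its first term is at most $2M+\beta(\ell-2d)$ by~\eqref{adm}. For the second it remains to check that
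\[
e(u',v')\le M+y+\beta(\ell-d)\qquad\text{for all }[u',v']\subset[u,p].
\]
There are four possibilities.
\begin{itemize}
\item If $u'\ge u+d$, use~\eqref{adm}.
\item If $v'\le u+2d$, then~\eqref{adm} gives the bound $2M+2\beta d\le M+y+3d$, which suffices.
\item If $u'<u+d$ and $u+2d<v'\le v-d$, use the first bound in~\eqref{star} with $p_0=u+d$.
\item If $u'<u+d$ and $v'>v-d$, then $p>v-d$, so $x<\bar u-d$. Use the second bound in~\eqref{star} with $p_0=x$.
\end{itemize}
This proves the claim. After finitely many iterations, some $\beta\le\theta/4$ is admissible.

Finally, the assumptions on $H$ say that $M(0,1)\le\tau$ and that $h\le-\theta$ on $[1/2,1]$. The first bound in~\eqref{star} gives $e_1(0,1)\le-\theta+\theta/4+O(\tau)$. This is at most $-\theta/2$ if $\tau$ is small.
\end{proof}

\section{Coupling $T_{N(t)}$ with its Limit}\label{main}

We perturb $Z_n$ slightly and prove that the perturbed ratio converges in total variation. Choose $\rho_0\asymp\bar s_n$ so that $B_{\rho_0}$ lies in the central tile of Lemma~\ref{bump}. Given $\rho^*\ge\rho_0/2$, put
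\[
g:=\nu_n*\Phi_{\rho^*},\qquad g_0:=g*\varphi_{\rho_0},\qquad g_\rho:=g*(\varphi_\rho-\varphi_{\rho/2})\quad(\rho=2\rho_0,4\rho_0,\ldots).
\]
Then $g=g_0+\sum_{\rho\le4\rho^*}g_\rho$. We have $|g_\rho|\le Cg*\Phi_\rho$ and $|\hat g_\rho|\le|\hat\nu_n|\one_{\{\rho/4\le|\zeta|\le\rho\}}$.

\begin{lemma}\label{reduce}
The variable $Y$ has a density. If $\|f_\#(g-g_0)\|\to0$, then $Y_n\eqd Y+O_p(L_2/\rho^*)$.
\end{lemma}

\begin{proof}
Transport $g_0$ by the affine map that sends $Z_n$ to $(V_n,U_n)$. Since $L_1+L_2=o(\rho_0)$, the Fourier transform of the resulting function converges pointwise to that of $(V,U)$. By Lemma~\ref{bump} it is dominated by $C\exp(-|\zeta|^{1/C}/C)$. So $(V,U)$ has a density, and the transported functions converge to it uniformly. The convergence also holds in $L^1$, because $|g_0|\le Cg*\Phi_{\rho_0}$ and these majorants are tight after transport.

For fixed $v$, the maps $u\mapsto\Psi_n(v,u)$ in~\eqref{Psi} are affine, and they converge to an affine map with nonzero slope. Conditioning on $V$ shows that $Y$ has a density and that $\Psi_n(V,U)\to Y$ in total variation.

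Let $\Xi$ be independent of $Z_n$ with density $\Phi$. Define $Y_n^*$ by~\eqref{Yf} with $Z_n$ replaced by $Z_n+\Xi/\rho^*$, whose density is $g$. By the above and the hypothesis, $Y_n^*\to Y$ in total variation. Since $Z_n$ is tight in the open quadrant, $Y_n^*-Y_n=O_p(L_2/\rho^*)$.
\end{proof}

To verify the hypothesis we use that, for any cutoff $0\le\vartheta\le1$,
\begin{equation}\label{split}
\|f_\#(g-g_0)\|\le\int(1-\vartheta)\,(g+Cg*\Phi_{\rho_0})+\sum_{\rho\le4\rho^*}\|f_\#(\vartheta g_\rho)\| .
\end{equation}

\paragraph{Case 1: $\alpha\in(0,2]$.}
Parts $(a)$ and $(b)$ below sharpen Theorems~1--3 of~\cite{LT}. Part $(c)$ describes the fluctuations around the first-order limit in Theorem~4 of that paper. As in~\cite{Om}, the centering for $\alpha=2$ is a truncated moment even when $\mu_2<\infty$.

\begin{theo}\label{th1}
Let $F$ be of Pareto-type with index $\alpha\in(0,2]$, and let the counting process $\mathcal D$-average in time to $\Lambda$. Then, for every $\kappa<3/\alpha$:
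\begin{itemize}
\item[$(a)$] if $\alpha<1$, \quad $\displaystyle T_{N(t)}\eqd\frac U{V^2}+o_p(t^{-\kappa})$;
\item[$(b)$] if $1\le\alpha<2$, \quad $\displaystyle\Big(\frac{\bar s_t}{a_t}\Big)^2T_{N(t)}\eqd\Lambda^{2/\alpha-2}\,U+o_p(t^{-\kappa})$;
\item[$(c)$] if $\alpha=2$, \quad $\displaystyle\frac t{a_t^2}\Big(N(t)T_{N(t)}-\frac{\mu_2(a_{N(t)})}{\mu_1^2}\Big)\eqd\frac U{\mu_1^2}+o_p(t^{-\kappa})$.
\end{itemize}
\end{theo}

\begin{proof}
Here $L_2=n^{o(1)}$. By Lemmas~\ref{transfer}$(b)$ and~\ref{reduce}, it suffices to prove $\|f_\#(g-g_0)\|\to0$ for $\rho^*:=n^{3/\alpha-\epsilon}$, where $0<\epsilon<1/10$ is arbitrary.

In~\eqref{split} take $\vartheta:=\one_J(r)\one_J(c)$. By tightness, the upper limit of the first term is arbitrarily small when $b$ is large. The sum has $O(\log n)$ terms, and we show that each is at most $n^{-1/C}$. Fix $\rho$, and put $R:=\rho$ and $K:=R^\tau$, with $\tau$ to be supplied by Proposition~\ref{prop}.

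\emph{An approximate group.} The symmetric compact sets
\[
A^{(i)}:=\{\zeta:\ |\zeta|\le2^i\rho,\ \psi_n(\zeta)\le4^i\log^2n\},\qquad i\ge0,
\]
contain $B_1$ and satisfy $A^{(i)}+A^{(i)}\subset A^{(i+1)}$. Since $|A^{(i)}|\le\pi4^i\rho^2$, there is an $i$, bounded in terms of $\tau$, with $|A^{(i+3)}|\le K|A^{(i)}|$. We now use Ruzsa's covering argument. A maximal family of disjoint translates $\zeta+A^{(i)}$ with $\zeta\in A^{(i+2)}$ has at most $K$ members, and the corresponding translates of $A:=A^{(i+1)}$ cover $A^{(i+2)}\supset A+A$. On $B_\rho\setminus A$ we have $|\hat\nu_n|\le\exp(-\frac12\log^2n)$, which is smaller than every power of $n$.

By Lemma~\ref{bump}, the part of $A$ in any tile lies in a rectangle of width $L_1n^{o(1)}$ and height $n^{o(1)}$. A disc of radius $r$ meets at most $C(1+r/\bar s_n)(1+r/\bar q_n)$ tiles. Hence
\begin{equation}\label{profile}
\frac{H(r)}r\le n^{o(1)}\Big(\min\Big(1,\frac{L_1}r\Big)+\frac1{s_n}+\frac r{s_nq_n}\Big),\qquad1\le r\le\rho .
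\end{equation}
The last two terms are at most $n^{-\epsilon+o(1)}$. Also $L_1/\sqrt\rho\le n^{-1/C}$, unless $\alpha=2$ and $\rho\le n^{1.1}$. Outside this exceptional range, Proposition~\ref{prop} applies with a $\theta$ that depends only on $\alpha$ and $\epsilon$. It provides a set $\Omega$ with
\begin{equation}\label{small}
|J\setminus\Omega|\le n^{-1/C},\qquad\En_1(\one_A;1,\rho)\le n^{-1/C}.
\end{equation}
In the exceptional range, $A$ meets at most $Cn^{0.2}$ tiles. Thus $|A|\le n^{0.7+o(1)}$, and $A$ meets each strip $\{|f-a|\le1,\ c\in J'\}$ in measure at most $n^{0.2+o(1)}$. As $\rho\ge n/C$, \eqref{small} then holds with $\Omega=J$.

\emph{The good directions.} Choose a smooth $0\le\chi\le1$ that equals $1$ on $\Omega$, is supported within $\rho^{-1/2}$ of $\Omega$, and satisfies $|\chi^{(k)}|\le C_k\rho^{k/2}$. On the part of the annulus outside $\Gamma_1(1,\rho)$, the weight in Lemma~\ref{phase} is $O(K^{-D})$. With $D$ large, that lemma and the Cauchy--Schwarz inequality give
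\[
\|f_\#(\one_J(r)\chi(c)g_\rho)\|^2\le C\En_1(\one_A;1,\rho)+n^{-1}\le n^{-1/C}.
\]

\emph{The other directions.} The function $\one_J-\chi$ vanishes outside a set $\Sigma\subset J'$ with $|\Sigma|\le n^{-1/C}$. Let $G:=g*\Phi_\rho$, so that $|\hat G|\le|\hat\nu_n|\one_{B_\rho}$. Fourier inversion for the density of $y-cx$ under $G$ gives
\[
\int\one_J(r)\one_\Sigma(c)|g_\rho|\le C\int_\Sigma\int_{\mathbb R}G(x,cx)\,dx\,dc\le C\int_\Sigma\int_{\mathbb R}|\hat G(yc,2y)|\,dy\,dc .
\]
By Lemma~\ref{bump}, the points $(yc,2y)\in B_{\rho_0}$ contribute at most $CL_2|\Sigma|$. The others contribute at most
\[
C\int_{\rho_0\le|\zeta|\le\rho}\frac{|\hat\nu_n(\zeta)|}{|\zeta|}\,d\zeta\le C(\log n)\max_{\rho_0\le r\le\rho}\frac{H(r)}r+n^{-1}.
\]
By~\eqref{profile}, both contributions are at most $n^{-1/C}$.
\end{proof}

\paragraph{Case 2: $\alpha\in(2,4]$ or $\mu_4<\infty$.}
In this range there is no loss of a factor $t^{o(1)}$. The next result sharpens Theorems~5 and~6 of~\cite{LT}, and it includes the case $\alpha=4$, $\mu_4=\infty$ left aside there. Recall that $W=X_1^2-2(\mu_2/\mu_1)X_1$. We call $W$ \emph{lattice} if $|\E e^{iyW}|=1$ for some $y\neq0$.

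\begin{theo}\label{th2}
Let $F$ be of Pareto-type with index $\alpha\in(2,4]$ and $\mu_4=\infty$, or let $\mu_4<\infty$ with at least three points in the support of $F$ (and $\alpha:=4$). Let the counting process $\mathcal D$-average in time to $\Lambda$. Then, for every function $\omega_t\to\infty$,
\[
\frac t{q_t}\Big(N(t)T_{N(t)}-\frac{\mu_2}{\mu_1^2}\Big)\eqd\frac{\Lambda^{2/\alpha-1}\,Y}{\mu_1^2}+o_p(\varepsilon_t),
\]
where
\[
\varepsilon_t:=\begin{cases}\omega_t/(\sqrt t\,q_t)&\text{if }\mu_4=\infty,\\ \omega_t/t&\text{if }\mu_4<\infty\text{ and $W$ is non-lattice},\\ \omega_t/\sqrt t&\text{if }\mu_4<\infty\text{ and $W$ is lattice}.\end{cases}
\]
\end{theo}

\begin{proof}
We may assume that $\omega_t\le\log t$. It suffices to prove $Y_n\eqd Y+o_p(\varepsilon_n)$ for every such function. Indeed, we can then apply Lemma~\ref{transfer}$(b)$ with $\omega_n$ replaced by $\omega_n':=\inf_{t\ge\sqrt n}\omega_t$, for which $\mathbb P[\omega'_{N(t)}\le\omega_t]\to1$.

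In the lattice case take $\rho^*:=\rho_0/2$. Then $g=g_0$, and Lemma~\ref{reduce} gives the accuracy $O_p(n^{-1/2})$. In the other two cases take $\rho^*:=n^{3/2}/\sqrt{\omega_n}$. Then $L_2/\rho^*=o(\varepsilon_n)$, and we have to prove $\|f_\#(g-g_0)\|\to0$.

\emph{Localization.} Now $L_1\asymp\sqrt n$, $L_2\asymp\sqrt n/k_n$ with $k_n:=q_n/\sqrt n$, and the tiles have sides $\asymp n$. Let $c_i:=1+i/\sqrt n$. Let $\chi_i(c):=\chi(\sqrt n(c-c_i))$ be a smooth partition of unity, with $\chi\ge0$ supported in $[-1,1]$. For a large constant $B$ put
\[
I_i:=\{r:\ |r-1/c_i|\le B/\sqrt n\},\qquad\vartheta:=\sum_{|i|\le Bk_n}\one_{I_i}(r)\chi_i(c).
\]
We have $Z_n-(1,1)=(O_p(n^{-1/2}),O_p(k_nn^{-1/2}))$ and $r=x/c$. So the upper limit of the first term in~\eqref{split} tends to zero as $B\to\infty$. From now on constants may depend on $B$.

Write $\rho=nR$, so that $1/C\le R\le4\sqrt{n/\omega_n}$. Let $\tilde\chi$ be supported in $\supp\chi_i$ with $|\tilde\chi^{(k)}|\le C_k\rho^{k/2}$. Let $w$ be its weight in Lemma~\ref{phase} for $D=10$, set to zero outside $\{\rho/4\le|\zeta|\le\rho\}$. For a tile $P$ put $\gamma_P:=\sup_Pw\,e^{-\psi_n/4}$. Lemma~\ref{bump} gives
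\[
\int w|\hat\nu_n|\le CL_1L_2\sum_P\gamma_P,\qquad\sup_a\int_{|f-a|\le1}w|\hat\nu_n|\le CL_2 .
\]
For the second bound, integrating first in $\xi$ shows that each tile contributes at most $CL_2$. The part of the strip where $|\xi/\eta-c_i|\le k/\sqrt n$ meets $O(k)$ tiles, and $w\le Ck^{-10}$ outside this part. It remains to sum over dyadic $k$. Since $|I_i|\le C/\sqrt n$, Lemma~\ref{phase} and the Cauchy--Schwarz inequality now yield
\begin{equation}\label{window}
\|f_\#(\one_{I_i}\tilde\chi\,g_\rho)\|\le\frac C{k_n}\Big(\frac1R\sum_P\gamma_P\Big)^{1/2}+Cn^{-3}.
\end{equation}

\emph{Large $R$.} Let $R\ge R_1$, where $R_1$ is a large constant, and put
\[
\mathcal S_i:=\{\zeta:\ \rho/4\le|\zeta|\le\rho,\ |\xi/\eta-c_i|\le2/\sqrt n,\ \psi_n(\zeta)\le R\}.
\]
For $k\ge2$, the part of the annulus where $|\xi/\eta-c_i|\le k/\sqrt n$ meets $O(kR)$ tiles, and $w\le C(k\sqrt R)^{-10}$ outside it. So the points outside $\mathcal S_i$ contribute at most $C$ to $\sum_P\gamma_P$. Put $\delta:=R^{-1/4}n^{-1/2}$. There are two possibilities.

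Suppose first that the values of $\xi/\eta$ on $\mathcal S_i$ lie in an interval of length $\delta$. Let $\tilde\chi$ be $\chi_i$ times a smooth cutoff that vanishes within $\delta$ of this interval and equals $1$ beyond $2\delta$. Then $w\le R^{-2}$ on $\mathcal S_i$, so $\sum_P\gamma_P\le C$ and~\eqref{window} is at most $CR^{-1/2}/k_n$. The support of $\one_{I_i}(\chi_i-\tilde\chi)$ is covered by $CnR^{-1/4}$ squares of side $1/n$. Lemma~\ref{bump} gives $\nu_n*\Phi_{\rho_0}\le CL_1L_2$. Hence every such square has mass at most $C/(nk_n)$ under $\nu_n$, and so also under $g*\Phi_\rho$. Altogether,
\[
\|f_\#(\one_{I_i}\chi_ig_\rho)\|\le CR^{-1/4}/k_n .
\]

Suppose next that $\mathcal S_i$ contains points $\zeta',\zeta''$ whose values of $\xi/\eta$ differ by more than $\delta$. We claim that $\mathcal S_i$ meets at most $CR^2/\sqrt n$ tiles. Select one point of $\mathcal S_i$ in each tile that it meets. Fix three disjoint compact intervals of positive $F$-measure, and draw $x_0,x_1,x_2$ independently from $F$ conditioned on them. The vectors
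\[
z_l:=\big((x_l-x_0)/\mu_1,\ (x_l^2-x_0^2)/\mu_2\big),\qquad l=1,2,
\]
are bounded, and their determinant is bounded away from zero. The random lattice
\[
\mathcal L:=\{\lambda:\ \langle z_1,\lambda\rangle,\langle z_2,\lambda\rangle\in2\pi\mathbb Z\}
\]
thus has covolume $\asymp1$. The formula for $\psi$ gives $\E\dist(\zeta/n,\mathcal L)^2\le C\psi_n(\zeta)/n\le CR/n$ on $\mathcal S_i$.

By Markov's inequality, there is a realization for which $\dist(\zeta/n,\mathcal L)\le C\sqrt{R/n}$ holds for $\zeta'$, for $\zeta''$ and for at least half of the selected points. The nearby lattice points lie in a centered rectangle of size $CR\times CR/\sqrt n$, and each of them serves $O(1)$ tiles. Passing to the lattice changes $\xi/\eta$ by at most $C(Rn)^{-1/2}<\delta/2$. The rectangle therefore contains two linearly independent lattice points. By Pick's theorem, applied to the convex hull of its lattice points, their number is at most $C$ times its area. This proves the claim. Now~\eqref{window} with $\tilde\chi=\chi_i$ is at most $C(R/\sqrt n+1/R)^{1/2}/k_n$.

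Summing over $i$ and over the dyadic values of $R$, we obtain
\[
\sum_{nR_1\le\rho\le4\rho^*}\|f_\#(\vartheta g_\rho)\|\le CR_1^{-1/4}+C\omega_n^{-1/4},
\]
where $C$ does not depend on $R_1$.

\emph{Bounded $R$.} For $R\le R_1$, only boundedly many levels and tiles are involved. We use~\eqref{window} with $\tilde\chi=\chi_i$.

Let $\mu_4<\infty$ with $W$ non-lattice, so that $k_n=1$. The continuous function $\lambda\mapsto\psi_n(n\lambda)/n$ does not depend on $n$. At $\lambda=(y,y)\ne0$ it equals $1-|\E e^{iyW/\mu_2}|^2>0$. So $\psi_n\to\infty$ uniformly on the part of the annulus in a small fixed cone around the diagonal, while $w\to0$ uniformly outside that cone. Hence all $\gamma_P\to0$.

Let $\mu_4=\infty$, so that $k_n\to\infty$. Fix $M\ge1$. By Lemma~\ref{bump}, the set $\{\psi_n\le M,\ |\zeta|\le nR_1\}$ is covered by boundedly many discs of radius $O(\sqrt n)$. Thus $w\le1/M$ on this set for all but boundedly many $i$. For these $i$ we have $\gamma_P\le\max(1/M,e^{-M/4})$, and the remaining $i$ contribute $O(1/k_n)$. Now let $M\to\infty$.

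In both cases the levels $R\le R_1$ contribute $o(1)$ to~\eqref{split}. Letting $R_1\to\infty$ and then $B\to\infty$ ends the proof.
\end{proof}

\paragraph{Optimality.}
Replacing $X_1$ by $\lceil X_1\rceil$ does not change the asymptotics of a Pareto-type tail. So part $(a)$ below applies to every tail covered by Theorems~\ref{th1} and~\ref{th2}. It also applies when $F$ has support $\{1,2,3\}$ and $\mu_2/\mu_1$ is irrational, in which case $W$ is non-lattice.

\begin{theo}\label{th3}
Let $F$ be as in Theorem~\ref{th1} or Theorem~\ref{th2}.
\begin{itemize}
\item[$(a)$] If $X_1$ is integer-valued, then $Y_n\eqd Y+o_p(1/(s_nq_n))$ is false.
\item[$(b)$] If $\mu_4<\infty$ and $W$ is lattice, then $Y_n\eqd Y+o_p(n^{-1/2})$ is false.
\end{itemize}
Thus, already for $N(t)=\lfloor t\rfloor$, the bound $3/\alpha$ in Theorem~\ref{th1} cannot be raised, and $\omega_t$ in Theorem~\ref{th2} cannot be taken bounded.
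\end{theo}

\begin{proof}
$(a)$ By~\eqref{joint}, $Y_n$ belongs with probability at least $3/4$ to a set of at most $Cs_nq_n$ points. The coupling would place $Y$, with probability at least $1/2$, in sets whose Lebesgue measure tends to zero. This is impossible because $Y$ has a density.

$(b)$ Expanding~\eqref{Psi} gives
\[
\sqrt n\,Y_n=\sum_{i=1}^n(W_i-\E W)+\Pi(V_n,U_n)+o_p(1),\qquad\Pi(v,u):=\frac{3\mu_2}{\mu_1^2}v^2-\frac2{\mu_1}uv,
\]
where $W_i:=X_i^2-2(\mu_2/\mu_1)X_i$. Choose $y\ne0$ such that $e^{iyW}$ is almost surely constant. Then $|\E e^{iy\sqrt nY_n}|\to|\E e^{iy\Pi(V,U)}|$. The limit is positive, since the characteristic function of a quadratic form in a normal vector has no zeros. A coupling with error $o_p(n^{-1/2})$ would force it to be zero, by the Riemann--Lebesgue lemma.
\end{proof}

\section{Application to the Sample Coefficient of Variation}\label{appl}

The sample coefficient of variation is $\widehat{\mathrm{CoVar}(X)}=\sqrt{N(t)T_{N(t)}-1}$. We keep the assumptions of Section~\ref{main}. Let $\varepsilon_t:=t^{-\kappa}$ with $0<\kappa<3/\alpha$ if $\alpha\le2$, and let $\varepsilon_t$ be as in Theorem~\ref{th2} otherwise.

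\paragraph{Case 1: $\alpha\in(0,2)$.}
Since $d_n:=\bar s_n^2/(nq_n)\to0$, Lemma~\ref{transfer}$(a)$ applies to $\phi_n(y):=\sqrt{(y-d_n)^+}$ on $(0,\infty)$. Part $(b)$ of that lemma then gives
\[
\frac{\bar s_t}{a_t}\,\frac{\widehat{\mathrm{CoVar}(X)}}{\sqrt{N(t)}}\eqd\Lambda^{\min(0,\,1/\alpha-1)}\sqrt Y+o_p(\varepsilon_t).
\]

\paragraph{Case 2: $\alpha\in[2,4]$ or $\mu_4<\infty$.}
Put $v_t:=\bar q_t/(t\mu_1^2)-1$. For $\alpha>2$ this is the squared coefficient of variation of $F$. We have $nT_n-1=v_n+q_nY_n/(n\mu_1^2)$ and $q_n/(nv_n)\to0$. Therefore
\[
\phi_n(y):=\frac{n\sqrt{v_n}}{q_n}\Big(\sqrt{v_n+q_ny/(n\mu_1^2)}-\sqrt{v_n}\Big)\longrightarrow\frac y{2\mu_1^2}
\]
locally in $C^1$, and Lemma~\ref{transfer} gives
\[
\frac{t\sqrt{v_t}}{q_t}\Big(\widehat{\mathrm{CoVar}(X)}-\sqrt{v_{N(t)}}\Big)\eqd\frac{\Lambda^{2/\alpha-1}\,Y}{2\mu_1^2}+o_p(\varepsilon_t).
\]

\section{Conclusion}\label{ccl}

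The assumptions under which $T_{N(t)}$ was known to converge in distribution also give a coupling with the limit of polynomial accuracy. The only laws from~\cite{LT} that we have left out are those with at most two values. The exponents are the best possible over each of the four classes of laws considered.

Two questions remain. For $\alpha\le2$, Theorems~\ref{th1} and~\ref{th3} differ by a factor $t^{o(1)}$, and we do not know whether it can be removed. Also, the lower bounds use non-random sample sizes, so a particular counting process may allow a larger exponent.

\end{document}
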